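\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{[\![ #1 ]\!]}
\newcommand{\A}{\mathcal{A}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PR}{\mathit{Pr}}
\newcommand{\Ts}{\widetilde{\Theta}}
\DeclareMathOperator{\pat}{pat}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{From Probability Thresholds to Canonical Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjorndahl and Halpern showed that the canonical model for the operators ``agent $i$ assigns probability at least $\theta$'' factors into the universal type space when $\theta$ ranges over $[0,1]$. They left other languages open. We consider an arbitrary set $\Theta$ of thresholds, with at least two agents and two states. Let $\Lambda$ be the set of points that $\Theta\cup(1-\Theta)$ approaches from the left. We prove that a canonical type space exists for every state space described by countably many propositions if and only if either all positive thresholds lie in $\Lambda$, or $\Theta$ is countable and $1\in\Lambda$. With finitely many propositions and thresholds, it exists if and only if $\Theta\subseteq\{0,1\}$. For a countable language and a Borel state space, however, some type space always satisfies each description exactly once, provided we allow more events than the formulas generate.
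\end{abstract}

\section{Introduction}

A model of interactive belief can be assembled from a language. One takes the maximal satisfiable sets of formulas, or \emph{descriptions}, as the worlds, lets the formulas generate the events, and reads each agent's probabilities off the descriptions. Bjorndahl and Halpern \cite{BH} do this for the operators $B_i^\theta$ (``agent $i$ assigns probability at least $\theta$''). Their main theorem is that, when $\theta$ ranges over $[0,1]$ and the singletons generate the $\sigma$-algebra on the states, the resulting \emph{canonical model} factors into a type space that is \emph{terminal}: every type space maps into it by a unique morphism. They then propose calling a type space universal \emph{with respect to a language} if it satisfies each description exactly once. Their method produces such a space when the set $\Theta$ of thresholds is dense, and they single out non-dense $\Theta$ as a case for further study.

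Which sets of thresholds have a canonical type space? Without density, a description no longer determines a probability measure, so one has to be chosen. The choice must be measurable, and the chosen measure must live on sets of formulas that are satisfiable, not merely finitely satisfiable. These two demands can conflict.

In this paper we determine when they do. Assume that there are at least two agents and two states. Let $\Ts=\Theta\cup\{1-\theta:\theta\in\Theta\}$, and let
\[
\Lambda=\{r\in(0,1] : (r-\epsilon,r)\cap\Ts\neq\emptyset\text{ for all }\epsilon>0\}.
\]
Our main result, Theorem~\ref{thm:main}, is that a canonical type space exists for every state space described by countably many propositions exactly when
\begin{equation}\tag{$*$}\label{star}
\Theta\setminus\{0\}\subseteq\Lambda,\qquad\text{or}\qquad\Theta\text{ is countable and }1\in\Lambda .
\end{equation}
This is much weaker than density, and it is not monotone in $\Theta$. It holds for $\{1,\frac12,\frac13,\dots\}$ and for the interval $(\frac13,\frac23]$, but fails for $[\frac13,\frac23]$.

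Failure does not require an unusual state space. With finitely many propositions and thresholds, a canonical type space exists only if $\Theta\subseteq\{0,1\}$ (Theorem~\ref{thm:finite}). For instance, the logic of ``probability at least $\frac12$'' with two agents and one proposition has no canonical probability model, because its descriptions do not form a Borel set. The weaker kind of universality proposed in \cite{BH} is nevertheless attainable for every countable language of this form, and for many richer ones, over every Borel state space (Theorem~\ref{thm:weak}). The strongest kind, terminality, is attainable exactly when $\Ts$ is dense (Theorem~\ref{thm:terminal}). This last statement contains the theorem of \cite{BH}.

Universal type spaces go back to Mertens and Zamir \cite{MZ} and Brandenburger and Dekel \cite{BD}. The constructions from formulas by Heifetz and Samet \cite{HS}, Aumann \cite{Aumann}, Moss and Viglizzo \cite{MV} and Meier \cite{Meier} all use dense thresholds, and the positive half of Theorem~\ref{thm:terminal} is the argument of \cite{HS} with a small change. Finite sets of thresholds occur in the completeness proofs of Heifetz and Mongin \cite{HM} and Zhou \cite{Zhou}. There the depth of formulas is also bounded, so the models are finite and measurability is not an issue. Zhou also shows that with unbounded depth and two agents, finitely many thresholds yield continuum many maximal consistent sets. Other work accommodates a coarse language by changing the structures: Mariotti, Meier and Piccione \cite{MMP} use compact possibility sets, and Fukuda \cite{Fukuda} uses qualitative belief operators. We keep countably additive probabilities throughout.

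Two recent papers consider coarse information about types that comes from a game instead of a language. Gossner and Veiel \cite{GV} study game-dependent strategic type spaces. Zoble \cite{Zoble} lifts justified strategies to types by a universally measurable selection of beliefs, and the proof of Theorem~\ref{thm:weak} uses the same device. To our knowledge, the criterion \eqref{star}, the selection lemma behind it, and the nonexistence results are new.

Section~\ref{sec:pre} fixes the framework and lists the results that we quote. Section~\ref{sec:tra} translates descriptions into constraints on measures and shows how to choose measures that meet them. Section~\ref{sec:uni} proves the existence and nonexistence theorems, and Section~\ref{sec:con} says what remains open.

\section{Preliminaries}\label{sec:pre}

For a measurable space $Y$, let $\Delta(Y)$ be the space of probability measures on $Y$, with the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(E)$. Products carry the product $\sigma$-algebra and subsets the trace $\sigma$-algebra. If $G\subseteq Y$ has outer measure $1$ under $\mu$, then $E\cap G\mapsto\mu(E)$ is a probability measure on $G$, the \defin{trace} of $\mu$. A measure is \defin{discrete} if it is a countable convex combination of point masses $\delta_y$. A power set $2^J$ carries the product topology and the $\sigma$-algebra generated by its clopen sets, which is the Borel $\sigma$-algebra when $J$ is countable.

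Fix a set $I=\{1,\dots,n\}$ of agents, \emph{with $n\ge2$}. A \defin{state space} over a set $\Phi$ of primitive propositions is a set $X\subseteq2^\Phi$ \emph{with at least two points}. Thus a state is the set of propositions true in it. The state space is \defin{named} if it consists of all the singletons $\{p\}$, so that each state has a proposition of its own. Named state spaces are the ones in the main theorem of \cite{BH}.

A \defin{type space over $X$} is a tuple $\Sp=(X,(S_i)_{i\in I},(\beta_i)_{i\in I})$, where the $S_i$ are nonempty measurable spaces with product $S$, and $\beta_i:S_i\to\Delta(X\times S)$ is a measurable map such that $\beta_i(s_i)$ has marginal $\delta_{s_i}$ on $S_i$. Consequently $\beta_i(s_i)$ is the product of $\delta_{s_i}$ and its marginal on $X\times S_{-i}$. A \defin{morphism} from $\Sp$ to $\Sp'$ consists of measurable maps $f_i:S_i\to S_i'$ such that $\beta_i'(f_i(s_i))$ is the image of $\beta_i(s_i)$ under $(\mathrm{id}_X,f_1,\dots,f_n)$. A type space is \defin{terminal} (``universal for $X$'' in \cite{BH}) if every type space over $X$ has exactly one morphism into it. We use three known facts.
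\begin{itemize}
\item[(U1)] There is a terminal type space $\U=(X,(U_i),(\beta_i^{\U}))$ \cite{HS}.
\item[(U2)] Every member of $\Delta(X\times U_{-i})$ is the marginal of $\beta_i^{\U}(u_i)$ for some $u_i\in U_i$ \cite{Meier,MV}.
\item[(U3)] If $\Phi$ is countable and $X$ is Borel, then each $U_i$ is a standard Borel space \cite{MZ,BD}.
\end{itemize}

A \defin{probability model over $X$} consists of a measurable space $\Omega$ and measurable maps $\pi:\Omega\to X$ and $\PR_i:\Omega\to\Delta(\Omega)$ such that $\PR_i(\omega)$ gives outer measure $1$ to $\{\omega':\PR_i(\omega')=\PR_i(\omega)\}$.

Write $C=2^{\N}$ for the Cantor space, and $Q\subseteq C$ for the countable set of sequences that are eventually zero. We also need the following facts from descriptive set theory.
\begin{itemize}
\item[(D1)] Let $w\mapsto K_w$ assign nonempty closed subsets of a Polish space to the points of a measurable space, with $\{w:K_w\cap O\ne\emptyset\}$ measurable for each open $O$. Then there are measurable maps $f_1,f_2,\dots$ such that $\{f_k(w):k\ge1\}$ is a dense subset of $K_w$ for all $w$ \cite[12.13]{Kechris}.
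\item[(D2)] If $Y$ is Polish and $H\subseteq\Delta(Y)\times Y$ is Borel, then $\mu\mapsto\mu(\{y:(\mu,y)\in H\})$ is Borel \cite[17.25]{Kechris}.
\item[(D3)] A measurable map from a subset of a measurable space into a nonempty standard Borel space extends measurably to the whole space \cite[12.2]{Kechris}.
\item[(D4)] Every $F_{\sigma\delta}$ subset of a zero-dimensional Polish space is the preimage of $Q^{\N}$ under a continuous map into $C^{\N}$ \cite[23.A]{Kechris}.
\item[(D5)] A Borel map between standard Borel spaces has a universally measurable image, and a universally measurable right inverse on that image \cite[18.1, 21.10]{Kechris}.
\item[(D6)] In standard Borel spaces, universally measurable maps pull universally measurable sets back to universally measurable sets, and $\mu\mapsto\mu(H)$ is universally measurable whenever $H$ is \cite[Section 7.7]{BS}. Here measures are identified with their completions.
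\end{itemize}

\section{Translations}\label{sec:tra}

\subsection{Language}

For $\Theta\subseteq[0,1]$, the language $\La=\La^\Theta$ is given by
\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\psi\mid B_i^\theta\phi\qquad(p\in\Phi,\ i\in I,\ \theta\in\Theta).
\]
The sets $\Ts$ and $\Lambda$ are as in the introduction. In a type space $\Sp$, the formula $\phi$ defines an event $\val{\phi}_{\Sp}\subseteq X\times S$: the proposition $p$ holds at $(x,s)$ if $p\in x$, and $B_i^\theta\phi$ holds there if $\beta_i(s_i)(\val{\phi}_{\Sp})\ge\theta$. Truth in probability models is defined in the same way from $\pi$ and $\PR_i$. By induction on formulas, morphisms preserve truth.

Let $\La_i$ be the set of \defin{$i$-formulas}, the Boolean combinations of $\top$ and formulas $B_i^\theta\phi$. Their truth depends only on $s_i$. The \defin{description} $d_i(s_i)$ of a type is the set of $i$-formulas that it satisfies. Let $T_i\subseteq2^{\La_i}$ be the set of descriptions of $i$-types in all type spaces over $X$, and let $T=\prod_{i\in I}T_i$. For any $\Sp$, the map $d=(\mathrm{id}_X,d_1,\dots,d_n):X\times S\to X\times T$ is measurable. For $\U$ it is onto, by (U1). Every formula is a Boolean combination of propositions and formulas $B_i^\theta\phi$. We may therefore identify $X\times T$ with the set of maximal subsets of $\La$ that are satisfiable over $X$, which we also call descriptions.

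Following \cite{BH}, a type space is \defin{$\La$-universal} if each description holds at exactly one of its points, that is, if each $d_i:S_i\to T_i$ is a bijection. It is \defin{canonical} if $S_i$ is the measurable subspace $T_i$ of $2^{\La_i}$ and $d_i$ is the identity. Up to renaming types, a canonical type space is thus an $\La$-universal one whose events are generated by the formulas. A \defin{canonical model} is a probability model on the measurable space $X\times T$ in which each world satisfies the description that it is. These are the worlds and events used in \cite{BH}; only the measures are left unspecified. The next proposition shows that our results on canonical type spaces apply equally to canonical models.

\begin{proposition}\label{pro:model}
Probability models over $X$ and type spaces over $X$ satisfy the same descriptions. A canonical model exists if and only if a canonical type space exists.
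\end{proposition}

\begin{proof}
As in \cite{BH}, a type space becomes a probability model on $X\times S$, with the same truth values, if we put $\pi(x,s)=x$ and $\PR_i(x,s)=\beta_i(s_i)$. This gives one direction of each claim.

Given a probability model, let $S_i=\Omega$. Let $\beta_i(\omega)$ be the product of $\delta_\omega$ and the image of $\PR_i(\omega)$ under $\omega'\mapsto(\pi(\omega'),\omega',\dots,\omega')\in X\times S_{-i}$. By induction, $\phi$ holds at $\omega$ if and only if it holds at $(\pi(\omega),\omega,\dots,\omega)$. The step for $B_i^\theta\phi$ uses the fact that $\PR_i(\omega)$-almost every $\omega'$ agrees with $\omega$ on the finitely many $i$-formulas occurring in $\phi$.

Given a canonical model, fix a world $(x^0,t^0)$ and put $\beta_i(t_i)=\PR_i(x^0,t_i,t^0_{-i})$. A formula in $t_i$ holds at every world where $\PR_i$ takes this value, so it has probability $1$. Hence the marginal on $T_i$ is $\delta_{t_i}$. Moreover, $\beta_i(t_i)$ gives probability at least $\theta$ to the descriptions containing $\phi$ if and only if $B_i^\theta\phi\in t_i$. By induction on formulas, this type space is canonical.
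\end{proof}

\subsection{Factoring descriptions}

Put $T_0=X$. Let $Z_0$ be the closure of $X$ in $2^\Phi$, and let $Z_i$ be the closure of $T_i$ in $2^{\La_i}$. Each formula $\phi$ defines a clopen set $[\phi]\subseteq Z_0\times\dots\times Z_n$: read the truth of $p$ from coordinate $0$ and the truth of $B_i^\theta\psi$ from coordinate $i$, and evaluate the connectives. Every clopen set has this form, and $\val{\phi}_{\Sp}=d^{-1}[\phi]$ in every type space. For $i\in I$, let
\[
Y_i=\prod_{0\le j\le n,\ j\ne i}Z_j,\qquad V_i=\prod_{0\le j\le n,\ j\ne i}T_j\subseteq Y_i,
\]
and let $\A_i$ be the algebra of clopen subsets of $Y_i$. Write $[\phi]_z\in\A_i$ for the section of $[\phi]$ at $z\in Z_i$.

The \defin{pattern} of a measure $\mu$ on an algebra $\A$ is
\[
\pat(\mu)=\{(\theta,A)\in\Theta\times\A:\mu(A)\ge\theta\}.
\]
For measures on $Y_i$ the algebra is always $\A_i$. For each $A\in\A_i$, choose a formula $\phi_A$ with $[\phi_A]=Z_i\times A$. Define the continuous map
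\[
\kappa_i:Z_i\to2^{\Theta\times\A_i},\qquad\kappa_i(z)=\{(\theta,A):B_i^\theta\phi_A\in z\}.
\]
For a type $s_i$, the set $\kappa_i(d_i(s_i))$ is the pattern of the measure on $Y_i$ that $\beta_i(s_i)$ induces through $d$. Part (a) below is a form of the familiar use of introspection to remove an agent's nested beliefs about herself (compare \cite{Zhou}).

\begin{lemma}\label{lem:pattern}
\begin{itemize}
\item[(a)] For all $z\in Z_i$, we have $B_i^\theta\phi\in z$ if and only if $(\theta,[\phi]_z)\in\kappa_i(z)$.
\item[(b)] The map $\kappa_i$ is a homeomorphism from $Z_i$ onto the closure of $\kappa_i(T_i)$.
\item[(c)] Each member of $\kappa_i(T_i)$ is the pattern of a measure that gives $V_i$ outer measure $1$. Conversely, the pattern of any discrete measure with atoms in $V_i$ belongs to $\kappa_i(T_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $z=d_i(s_i)$, part (a) holds because $\beta_i(s_i)$ is the product of $\delta_{s_i}$ and its other marginal. The section $[\phi]_z$ depends only on which subformulas $B_i^\eta\psi$ of $\phi$ belong to $z$. So both sides of (a) are clopen conditions on $z$, and their equivalence extends from $T_i$ to $Z_i$. The same remark and induction on $\phi$ show that $\kappa_i(z)$ determines $z$. Since $Z_i$ is compact, (b) follows. For (c), the measure induced by a type gives $V_i$ outer measure $1$, since $d$ takes its values in $X\times T$. A discrete measure on $V_i$ lifts to $X\times U_{-i}$, and (U2) supplies a type with that marginal.
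\end{proof}

\begin{lemma}\label{lem:glue}
Let $G_0=X$, and let $T_i\subseteq G_i\subseteq Z_i$ for $i\in I$. Suppose that there are measurable maps $m_i:G_i\to\Delta(Y_i)$ such that $m_i(z)$ has pattern $\kappa_i(z)$ and gives outer measure $1$ to $\prod_{0\le j\le n,\,j\ne i}G_j$. Then a canonical type space exists.
\end{lemma}

\begin{proof}
Let $\beta_i(z)$ be the product of $\delta_z$ and the trace of $m_i(z)$. This is measurable in $z$, as can be checked on rectangles, so we have a type space with type sets $G_i$. We claim that each $\phi$ defines the trace of $[\phi]$ in it. If this holds for $\phi$, then $\beta_i(z)(\val{\phi})=m_i(z)([\phi]_z)$. By Lemma~\ref{lem:pattern}(a), this is at least $\theta$ if and only if $B_i^\theta\phi\in z$. The other induction steps are immediate. Hence each $z\in G_i$ is its own description, and $G_i=T_i$.
\end{proof}

\subsection{Choosing measures}

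To apply Lemma~\ref{lem:glue} we must choose measures that live on $V_i$, a set about which we know very little. We do so by choosing a measure that is absolutely continuous with respect to \emph{every} measure with the same pattern.

For $r,r'\in[0,1]$, write $r\sim r'$ if no point of $\Ts$ lies strictly between $r$ and $r'$. This relation is a closed subset of $[0,1]^2$.

\begin{lemma}\label{lem:sim}
\begin{itemize}
\item[(a)] If $\mu$ and $\nu$ have the same pattern on an algebra that generates the events, then $\mu(E)\sim\nu(E)$ for every event $E$.
\item[(b)] If $\Theta\setminus\{0\}\subseteq\Lambda$, then $\sim$ is an equivalence relation whose classes are intervals. Moreover, if $r\sim r'$ and $\theta\in\Theta$, then $r\ge\theta$ if and only if $r'\ge\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $\mu(E)<\eta<\nu(E)$ with $\eta\in\Ts$. Approximating $E$ in $(\mu+\nu)$-measure, we find a set $A$ in the algebra that satisfies the same inequalities. The patterns then differ at $(\eta,A)$ if $\eta\in\Theta$, and at $(1-\eta,A^c)$ if $1-\eta\in\Theta$.

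(b) Transitivity could fail only if some point of $\Ts\cap(0,1)$ were isolated in $\Ts$. But $\Ts$ approaches each positive $\theta\in\Theta$ from the left, and by symmetry it approaches $1-\theta$ from the right. The classes are clearly intervals. If $r<\theta\le r'$ with $\theta\in\Theta$, then $(r,\theta)$ meets $\Ts$, so $r\not\sim r'$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\Theta\not\subseteq\{0\}$ be countable and satisfy \eqref{star}. Let $Y$ be a nonempty zero-dimensional compact metrizable space with clopen algebra $\A$, and let $W=\pat(\Delta(Y))\subseteq2^{\Theta\times\A}$. There is a measurable map $m:W\to\Delta(Y)$ such that $\pat(m(w))=w$, and $m(w)\ll\nu$ whenever $\pat(\nu)=w$.
\end{lemma}

\begin{proof}
\emph{Step 1: a measurable right inverse of $\pat$.} For $w\in W$, let $K_w$ be the set of $\mu\in\Delta(Y)$ such that $\mu(A)\ge\theta$ for $(\theta,A)\in w$ and $\mu(A)\le\theta$ for $(\theta,A)\notin w$. This is a nonempty compact convex set in the weak topology, and the relation $\mu\in K_w$ is closed in $W\times\Delta(Y)$. Hence the set of $w$ for which $K_w$ meets a given compact set is closed. Open subsets of $\Delta(Y)$ are $\sigma$-compact, so (D1) gives measurable maps $f_k$ whose values are dense in $K_w$. Put
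\[
\mu_w=\sum_{k\ge1}2^{-k}f_k(w)\in K_w .
\]
If $(\theta,A)\notin w$, the open condition $\mu(A)<\theta$ holds somewhere in $K_w$. It therefore holds for some $f_k(w)$, and so for $\mu_w$. Thus $\pat(\mu_w)=w$.

If $1\in\Lambda$, then $\Ts$ has arbitrarily small positive members, so $0\sim r$ only for $r=0$. By Lemma~\ref{lem:sim}(a), measures with the same pattern have the same null sets, and we can take $m(w)=\mu_w$. From now on, assume that $\Theta\setminus\{0\}\subseteq\Lambda$, so that Lemma~\ref{lem:sim}(b) applies.

\emph{Step 2: removing the mass that the pattern does not detect.} Fix $w$ and write $\mu=\mu_w$. Call a Borel set $N$ \emph{negligible} if
\[
\mu(E\setminus N)\sim\mu(E\cup N)\quad\text{for every Borel }E.
\]
Equivalently, changing a set inside $N$ never changes the $\sim$-class of its measure. Negligible sets are therefore closed under Borel subsets and finite unions. Since $\sim$ is closed, they are also closed under countable unions. Choose a negligible $N$ of greatest measure $c$. Every negligible set is contained in $N$ up to a $\mu$-null set. Taking $E=\emptyset$ gives $0\sim c$, and $0\not\sim1$ because there is a positive threshold. So $c<1$, and we may put
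\[
m(w)=\mu(\,\cdot\mid Y\setminus N).
\]
For Borel $E$ we have $m(w)(E)\ge\mu(E\setminus N)$. The same inequality for the complement gives $m(w)(E)\le\mu(E\cup N)$. Hence $m(w)(E)\sim\mu(E)$, and $\pat(m(w))=w$.

Suppose that $\pat(\nu)=w$ and $\nu(M)=0$. For every Borel $E$,
\[
\mu(E\setminus M)\sim\nu(E\setminus M)=\nu(E\cup M)\sim\mu(E\cup M).
\]
So $M$ is negligible, and $m(w)(M)=0$. Thus $m(w)\ll\nu$.

\emph{Step 3: measurability.} For rational $q\ge0$, let $N_q=\{y:\mu(\{y\})<q\}$. We claim that $N$ equals some $N_q$ up to a $\mu$-null set. If $c=0$, take $q=0$. Suppose that $c>0$, and let $M$ be a Borel set disjoint from $N$ with $\mu(M)\le c$. For Borel $E$ and $E'=E\setminus(M\cup N)$,
\[
\mu(E')\le\mu(E'\cup M)\le\mu(E'\cup N)\sim\mu(E').
\]
Hence $\mu(E')\sim\mu(E'\cup M)\sim\mu(E'\cup M\cup N)$. So $M\cup N$ is negligible, and $\mu(M)=0$. The restriction of $\mu$ to $Y\setminus N$ thus takes no value in $(0,c]$, so it consists of finitely many point masses, each greater than $c$. Points of $N$ have mass at most $c$. Any rational $q$ slightly above $c$ proves the claim.

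The set of pairs $(\mu,y)$ with $\mu(\{y\})\ge q$ is closed. By (D2), the numbers $\mu(A\setminus N_q)$ and $\mu(A\cup N_q)$ are Borel functions of $\mu$ for each $A\in\A$. Negligibility can be tested on the countably many clopen sets $E$, since these approximate all Borel sets in measure and $\sim$ is closed. So we can choose measurably the first $q$, in a fixed enumeration, for which $N_q$ is negligible and has greatest measure among the negligible sets $N_{q'}$. For this $q$ we have $m(w)=\mu_w(\,\cdot\mid Y\setminus N_q)$, so $m$ is measurable.
\end{proof}

\section{Universal Type Spaces and Canonical Models}\label{sec:uni}

\subsection{Universal type spaces}

We first deal with the strongest and weakest notions of universality. The following simple types will serve as examples. Fix $u^0\in U$. For $\rho\in\Delta(X)$, use (U2) to choose $u_i[\rho]\in U_i$ with marginal $\rho\otimes\delta_{u^0_{-i}}$ on $X\times U_{-i}$.

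\begin{lemma}\label{lem:first}
Let $\Phi_0\subseteq\Phi$. If $\rho$ and $\rho'$ have the same pattern on the algebra generated by $\Phi_0$, then $u_i[\rho]$ and $u_i[\rho']$ satisfy the same $i$-formulas with propositions in $\Phi_0$.
\end{lemma}

\begin{proof}
We show by induction on $\phi$ that the set of $x$ for which $\phi$ holds at $(x,u_i[\rho],u^0_{-i})$ lies in this algebra, and is unchanged if $\rho'$ replaces $\rho$. For $B_j^\theta\psi$ the set is $\emptyset$ or $X$. It is unchanged trivially if $j\ne i$, and by the hypothesis on patterns if $j=i$. The other cases are immediate.
\end{proof}

\begin{theorem}\label{thm:terminal}
For any state space $X$ and any $\Theta$, some $\La$-universal type space is terminal if and only if $\Ts$ is dense in $[0,1]$. In that case there is exactly one canonical type space, and it is terminal.
\end{theorem}

\begin{proof}
Suppose that $\Ts$ is dense, and let $D$ be a countable dense subset of $\Theta$. We follow \cite{HS}. If $d_i(s_i)=t_i$, then
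\[
\beta_i(s_i)(d^{-1}[\phi])=\sup\bigl(\{0\}\cup\{\theta\in D:B_i^\theta\phi\in t_i\}\cup\{1-\theta:\theta\in D,\ B_i^\theta\neg\phi\notin t_i\}\bigr).
\]
The traces of the sets $[\phi]$ form an algebra generating the events of $X\times T$. So the image of $\beta_i(s_i)$ under $d$ depends only on $t_i$, and does so measurably. Taking it as the belief of $t_i$ gives a type space on the sets $T_i$ into which every description map $d$ is a morphism. Since morphisms preserve descriptions, this space is canonical, and $d$ is the only morphism into it. For any other canonical type space $d$ is the identity, so the two coincide.

If $\Ts$ is not dense, choose $r<r'$ in $[0,1]$ with $[r,r']\cap\Ts=\emptyset$, and choose distinct states $x,x'$. By Lemma~\ref{lem:first}, the types $u_1[r\delta_x+(1-r)\delta_{x'}]$ and $u_1[r'\delta_x+(1-r')\delta_{x'}]$ have the same description. A morphism into an $\La$-universal type space would identify them. This is impossible, because morphisms preserve marginals on $X$.
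\end{proof}

The next theorem also covers richer languages. A \defin{Borel operator} is a Borel set $M\subseteq[0,1]^k$. It forms the formula $M_i(\phi_1,\dots,\phi_k)$, which holds when the vector of probabilities that $i$ assigns to $\phi_1,\dots,\phi_k$ lies in $M$. Examples include thresholds, comparisons of probabilities, and polynomial inequalities. The definitions of $i$-formula, description and $\La$-universality carry over, and morphisms still preserve truth.

\begin{theorem}\label{thm:weak}
Let $\Phi$ be countable and $X$ Borel. If $\La$ is built from countably many Borel operators, and in particular if $\La=\La^\Theta$ with $\Theta$ countable, then there is an $\La$-universal type space over $X$.
\end{theorem}

\begin{proof}
By (U3) and (D5), the set $T_i=d_i(U_i)$ is universally measurable in $2^{\La_i}$, and $d_i$ has a universally measurable right inverse $e_i:T_i\to U_i$. Take the events of $T_i$ to be \emph{all} its universally measurable subsets. For each event $E$ in the resulting product $\sigma$-algebra on $X\times T$, the set $d^{-1}E\subseteq X\times U$ is universally measurable, by (D6) applied to rectangles. Define
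\[
\beta_i(t_i)(E)=\beta_i^{\U}(e_i(t_i))(d^{-1}E).
\]
This is a probability measure, and it is measurable in $t_i$ by (D6). Its marginal on $T_i$ is $\delta_{t_i}$, because $\beta_i^{\U}(e_i(t_i))$ gives probability $1$ to $X\times\{e_i(t_i)\}\times U_{-i}$.

We check by induction that $\phi$ holds at $(x,t)$ if and only if it belongs to the description $(x,t)$. If this is so for $\phi_1,\dots,\phi_k$, then $d$ pulls their events back to $\val{\phi_1}_{\U},\dots,\val{\phi_k}_{\U}$. So $t_i$ and $e_i(t_i)$ assign these formulas the same probabilities. Hence $M_i(\phi_1,\dots,\phi_k)$ holds at $t_i$ if and only if it holds at $e_i(t_i)$, that is, if and only if it belongs to $t_i$. The other cases are immediate.
\end{proof}

\subsection{Canonical models}

We now return to $\La=\La^\Theta$ and to the $\sigma$-algebras generated by formulas.

\begin{proposition}\label{pro:exist}
If $\Phi$ is countable and $\Theta$ satisfies \eqref{star}, then there is a canonical type space over every $X\subseteq2^\Phi$.
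\end{proposition}

\begin{proof}
If $\Theta\subseteq\{0\}$, each $T_i$ is a singleton and any beliefs will do. Assume otherwise.

If $\Theta$ is countable, then $Y_i$ is metrizable. Let $m$ be the map that Lemma~\ref{lem:select} gives for $Y_i$, and put $m_i=m\circ\kappa_i$ on $T_i$. By Lemma~\ref{lem:pattern}(c), $m_i(t_i)$ is absolutely continuous with respect to a measure that gives $V_i$ outer measure $1$. So $m_i(t_i)$ also gives $V_i$ outer measure $1$, and Lemma~\ref{lem:glue} applies with $G_i=T_i$.

If $\Theta$ is uncountable, then $\Theta\setminus\{0\}\subseteq\Lambda$. Let $\Theta_0$ be a countable dense subset of $\Theta$. It yields the same set $\Lambda$ and the same relation $\sim$, so there is a canonical type space $\T^0$ for $\La^{\Theta_0}$, with belief maps $\beta_i^0$. Let $\Sp$ be any type space and $d^0$ its description map for $\La^{\Theta_0}$. The measure $\beta_i^0(d_i^0(s_i))$ and the image of $\beta_i(s_i)$ under $d^0$ have the same $\Theta_0$-pattern on the events defined by $\La^{\Theta_0}$. By Lemma~\ref{lem:sim}(a),
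\[
\beta_i^0(d_i^0(s_i))(E)\sim\beta_i(s_i)((d^0)^{-1}E)
\]
for every event $E$ of $\T^0$. By Lemma~\ref{lem:sim}(b) and induction, $d^0$ preserves every formula of $\La^\Theta$. Thus $\T^0$ satisfies every $\La^\Theta$-description. Its points are separated, and its events are generated, already by $\La^{\Theta_0}$. After renaming its types, it is canonical for $\La^\Theta$.
\end{proof}

The language of certainty, $\Theta=\{1\}$, does not satisfy \eqref{star}. It still has a canonical type space when the Baire category theorem is available in $X$. For compact $X$ the construction below amounts to putting measures on a universal possibility space of the kind built in \cite{MMP}.

\begin{proposition}\label{pro:certain}
If $\Phi$ is countable, $X$ is a $G_\delta$ subset of $2^\Phi$, and $\Theta\subseteq\{0,1\}$, then there is a canonical type space over $X$.
\end{proposition}

\begin{proof}
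We may assume that $1\in\Theta$. For $z\in Z_i$, the family $\{A:(1,A)\in\kappa_i(z)\}$ is a proper filter, and $(0,A)\in\kappa_i(z)$ for all $A$ if $0\in\Theta$. Indeed, these are closed conditions that hold on $T_i$. Let $F_z\subseteq Y_i$ be the intersection of the filter, a nonempty compact set. For clopen $A$ we have $F_z\subseteq A$ if and only if $(1,A)\in\kappa_i(z)$. Hence $\{z:F_z\cap A\ne\emptyset\}$ is clopen, and a measure has pattern $\kappa_i(z)$ if and only if its support is $F_z$.

For $H\subseteq Y_i$, let $\Gamma_i(H)$ be the set of $z$ such that $H\cap F_z$ is dense in $F_z$. Suppose that $H=\bigcap_lO_l$ with each $O_l$ open. By Baire's theorem, $z\in\Gamma_i(H)$ if and only if, for all $l$ and all $A\in\A_i$, either $F_z\cap A=\emptyset$ or $F_z\cap A\cap O_l\ne\emptyset$. Each of these conditions is open, so $\Gamma_i(H)$ is $G_\delta$.

Define decreasing sequences of $G_\delta$ sets by $G_0^k=X$, $G_i^0=Z_i$ and $G_i^{k+1}=\Gamma_i(\prod_{j\ne i}G_j^k)$, where the products include $j=0$. By Lemma~\ref{lem:pattern}(c), $T_i\subseteq\Gamma_i(V_i)$, so $T_i\subseteq G_i^k$ for all $k$. Put $G_j=\bigcap_kG_j^k$ and $H_i=\prod_{j\ne i}G_j$. For $z\in G_i$, Baire's theorem shows that $H_i\cap F_z$ is dense in $F_z$. This closed subset of the Polish space $H_i$ therefore meets a set $A\in\A_i$ exactly when $F_z$ does. By (D1) there are measurable maps $f_k$ on $G_i$ whose values are dense in $H_i\cap F_z$. Apply Lemma~\ref{lem:glue} to $m_i(z)=\sum_{k\ge1}2^{-k}\delta_{f_k(z)}$.
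\end{proof}

\subsection{Obstructions}

There are two obstructions, one for uncountable and one for countable sets of thresholds. The first is that a canonical type space is determined by a countable sublanguage.

\begin{proposition}\label{pro:uncountable}
If $\Phi$ is countable, $\Theta$ is uncountable, and $\Theta\setminus\{0\}\not\subseteq\Lambda$, then no state space over $\Phi$ has a canonical type space.
\end{proposition}

\begin{proof}
Suppose that $\T$ is canonical. The language with rational thresholds is countable, and each event of $T_i$ lies in the $\sigma$-algebra generated by countably many $i$-formulas of $\La^\Theta$. So there is a countable $\Theta_0\subseteq\Theta$ such that types of $\T$ with the same $\La^{\Theta_0}$-description agree on all formulas with rational thresholds. By Theorem~\ref{thm:terminal}, such types are identified by a morphism, so they agree on $\La^\Theta$. Since $\T$ satisfies every description, the $\La^{\Theta_0}$-description of a type determines its $\La^\Theta$-description in every type space. We refute this.

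Choose $r\in\Theta\cap(0,1)$ with $r,1-r\notin\Theta_0$, and a strictly increasing sequence $r_1,r_2,\dots$ in $(0,r)$ with limit $r$. Choose states $x,x'$ and a proposition $p\in x\setminus x'$, and put $v_q=u_2[q\delta_x+(1-q)\delta_{x'}]$. The measure induced by $v_q$ gives each clopen set probability $0$, $q$, $1-q$ or $1$. So its $\Theta_0$-pattern is continuous in $q$ at $q=r$. By Lemma~\ref{lem:pattern}(b) for $\La^{\Theta_0}$, the descriptions of the $v_{r_k}$ in that language converge to the description of $v_r$.

Choose a positive $\theta\in\Theta\setminus\Lambda$, and $\epsilon\in(0,\theta/3)$ such that $(\theta-3\epsilon,\theta)$ misses $\Ts$. For $c\in\{0,\epsilon\}$, let $s^c\in U_1$ be sure of the state $x$ and of the types $u_j^0$ for $j\ge3$, and have the belief
\[
(1-\theta+c)\,\delta_{v_r}+(\theta-\epsilon-c)\,\delta_{v_0}+\epsilon\sum_{k\ge1}2^{-k}\delta_{v_{r_k}}
\]
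about agent $2$. Consider a clopen subset of $Y_1$, formed for $\La^{\Theta_0}$. If it contains the points corresponding to both or neither of $v_r$ and $v_0$, then $s^0$ and $s^\epsilon$ give it the same probability. If it contains only the first, then it also contains the point corresponding to some $v_{r_k}$, and both probabilities lie in $(1-\theta,1-\theta+2\epsilon]$. If it contains only the second, then both lie in $[\theta-2\epsilon,\theta)$, by complementation. Neither interval meets $\Theta$. By Lemma~\ref{lem:pattern}(b), $s^0$ and $s^\epsilon$ have the same $\La^{\Theta_0}$-description. But $s^c$ gives $\neg B_2^rp$ probability $\theta-c$, so the two types disagree on $B_1^\theta\neg B_2^rp$.
\end{proof}

The second obstruction is the complexity of the sets $T_i$. \emph{For the rest of this subsection, $\Phi$ and $\Theta$ are countable.}

\begin{lemma}\label{lem:borel}
If $X$ is Borel and a canonical type space exists, then each $T_i$ is Borel in $Z_i$.
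\end{lemma}

\begin{proof}
Let $f_i:T_i\to U_i$ come from the morphism into $\U$, so that $d_i\circ f_i$ is the identity. By (U3) and (D3), $f_i$ extends to a Borel map $\bar f_i:Z_i\to U_i$. Since $d_i$ takes its values in $T_i$, we have $T_i=\{z\in Z_i:d_i(\bar f_i(z))=z\}$, which is Borel.
\end{proof}

The next lemma lets a description specify the support of a small part of an agent's belief, without specifying its probabilities. Spaces of compact sets carry the Vietoris topology.

\begin{lemma}\label{lem:support}
Suppose that \eqref{star} fails. Let $i\in I$, let $j\in\{0,\dots,n\}\setminus\{i\}$, and let $a,b\in T_j$ be distinct. There is a continuous injection $\sigma$ from the space of nonempty compact subsets of $Z_j\setminus\{a,b\}$ into $Z_i$ such that
\[
\sigma(F)\in T_i\iff F\cap T_j\text{ is dense in }F.
\]
\end{lemma}

\begin{proof}
Regard $Z_j$ as a closed subset of $Y_i$ by fixing each other coordinate $l$ at a point of $T_l$. Then $V_i\cap Z_j=T_j$. Since \eqref{star} fails, $1\notin\Lambda$ and there is a positive $\theta\in\Theta\setminus\Lambda$. By the symmetry of $\Ts$, there is an $\epsilon\in(0,\theta)$ such that $\Theta$ misses $(c,c+\epsilon)$ for each $c\in\{0,\,1-\theta,\,\theta-\epsilon,\,1-\epsilon\}$.

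Given $F$, take a probability measure $\lambda$ with support $F$, and let $h(F)$ be the pattern of
\[
(1-\theta)\,\delta_a+(\theta-\epsilon)\,\delta_b+\epsilon\lambda .
\]
A clopen set $A$ receives probability $c+\epsilon\lambda(A)$, where $c$ is one of the four numbers above and depends only on $A$. So whether $(\eta,A)\in h(F)$ depends on $\lambda$ only through whether $A$ contains all, part or none of $F$. Hence $h$ is well defined and continuous. Moreover,
\begin{equation}\label{eq:support}
\text{if $b\in A$ and $a\notin A$, then}\quad(\theta,A)\in h(F)\iff F\subseteq A.
\end{equation}
In particular, $h$ is injective.

If $F\cap T_j$ is dense in $F$, we can take $\lambda$ discrete with atoms in $T_j$. Then $h(F)\in\kappa_i(T_i)$ by Lemma~\ref{lem:pattern}(c). Such sets $F$ include the finite subsets of $T_j\setminus\{a,b\}$, which are dense in the domain of $h$. By Lemma~\ref{lem:pattern}(b), $\sigma=\kappa_i^{-1}\circ h$ is therefore defined everywhere and continuous.

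Conversely, let $\sigma(F)\in T_i$. Then $h(F)$ is the pattern of a measure $\nu$ that gives $V_i$ outer measure $1$. The set $F\cup\{b\}$ is a decreasing intersection of clopen sets that omit $a$, so $\nu(F\cup\{b\})\ge\theta$ by \eqref{eq:support}. Let $O$ be a nonempty relatively open subset of $F$. Choose a clopen $A\supseteq(F\setminus O)\cup\{b\}$ that omits $a$ and some point of $O$. Then $\nu(A)<\theta$ by \eqref{eq:support}, so $\nu(O)>0$. Thus $O$ meets $V_i$, and hence $T_j$.
\end{proof}

Say that $Z_j$ \defin{contains a copy of $Q$} if there is a continuous injection $C\to Z_j$ under which the preimage of $T_j$ is $Q$. Two further levels of belief turn such a copy into a non-Borel set.

\begin{lemma}\label{lem:amplify}
If \eqref{star} fails and some $Z_j$, $0\le j\le n$, contains a copy of $Q$, then $T_i$ is not Borel for some $i\in I$.
\end{lemma}

\begin{proof}
Identify $C$ with its image in $Z_j$, and take distinct $a,b\in Q$ that begin with $1$. For $y=(y_k)_{k\in\N}\in C^{\N}$, let
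\[
F_y=\{000\dots\}\cup\{0^{k+1}1y_k:k\in\N\}.
\]
This is a compact set, and $y\mapsto F_y$ is continuous and injective. The points $0^{k+1}1y_k$ are isolated in $F_y$, so $F_y\cap Q$ is dense in $F_y$ if and only if $y\in Q^{\N}$. Choose an agent $l\ne j$. Lemma~\ref{lem:support} lets us identify $C^{\N}$ with a compact subset of $Z_l$ whose intersection with $T_l$ is $Q^{\N}$.

Let $P\subseteq C$ be analytic and not Borel, and write it as the projection of a closed set $H\subseteq C\times\N^{\N}$. Choose $\gamma:Q\to\N$ with every fiber dense in $C$, and put
\[
R=\{(z,y)\in C\times C^{\N}: y\in Q^{\N}\text{ and }(z,(\gamma(y_k))_{k\in\N})\in H\}.
\]
The section of $R$ at $z$ is dense in $C^{\N}$ if $z\in P$, and empty otherwise. Because $H$ is closed, $(z,y)\in R$ if and only if for every $m$ there are $q_0,\dots,q_{m-1}\in Q$ with the following two properties:
\begin{itemize}
\item $y_k=q_k$ for $k<m$;
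\item some $(z',\alpha)\in H$ has $z'_k=z_k$ and $\alpha_k=\gamma(q_k)$ for $k<m$.
\end{itemize}
Both are closed conditions on $(z,y)$, so $R$ is $F_{\sigma\delta}$. By (D4), $R=g^{-1}(Q^{\N})$ for some continuous $g:C\times C^{\N}\to C^{\N}$. After prefixing a $0$ to the first component of each value of $g$, we may assume that the range of $g$ omits two points $a',b'\in Q^{\N}$.

The compact set $F'_z=g(\{z\}\times C^{\N})\subseteq Z_l$ depends continuously on $z$. Its intersection with $T_l$ is dense in it if $z\in P$, and empty otherwise. Choose an agent $i\ne l$, and apply Lemma~\ref{lem:support} with $a',b'\in T_l$. Then $P$ is the preimage of $T_i$ under the continuous map $z\mapsto\sigma(F'_z)$, so $T_i$ is not Borel.
\end{proof}

A copy of $Q$ may be supplied by the state space. It can also arise from the beliefs themselves, through the failure of compactness.

\begin{lemma}\label{lem:copy}
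If $\Theta$ is nowhere dense and some $\theta\in\Theta\cap(0,1)$ is not in $\Lambda$, then $Z_1$ contains a copy of $Q$.
\end{lemma}

\begin{proof}
We first find a Cantor set in $T_2$; compare the counting argument in \cite{Zhou}. Choose states $x_0,x_1$ and a proposition $p\in x_1\setminus x_0$. Let $S_1=S_2=C$, and give each other agent a single type with a point-mass belief. Let type $w$ of agent $1$ or $2$ be sure that the state is $x_{w_0}$ and that the other of the two has type $w_1w_2\dots$. By induction, each formula defines a clopen subset of $\{x_0,x_1\}\times S$, so $d_2$ is continuous. The formulas $B_2^\theta p$, $B_2^\theta B_1^\theta p$, $B_2^\theta B_1^\theta B_2^\theta p,\dots$ read off the digits of $w$, so $d_2$ is injective. Passing to half of this Cantor set and fixing the other coordinates, we may regard $C$ as a compact subset of $V_1$ that omits some point $a\in V_1$.

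For $\tau\in(0,1)$ and $w\in C$, let $\lambda_w$ be the product measure on $C$ under which digit $k$ equals $1$ with probability $\tau w_k$. For $A\in\A_1$, the number $\lambda_w(A)$ depends on finitely many digits of $w$ and is a polynomial in $\tau$. The support of $\lambda_w$ does not depend on $\tau$, and it is finite if and only if $w\in Q$. If $A$ contains some but not all of the support, the polynomial takes values in $(0,1)$ for $\tau\in(0,1)$, and the value $0$ or $1$ at $\tau=0$. So it is not constant, and it pulls closed nowhere dense sets back to closed nowhere dense sets. By Baire's theorem, we can fix $\tau$ so that
\begin{equation}\label{eq:generic}
(1-\theta)\lambda_w(A)\notin\overline{\Theta}\quad\text{and}\quad\theta+(1-\theta)\lambda_w(A)\notin\overline{\Theta}
\end{equation}
whenever $w\in Q$, $A\in\A_1$ and $0<\lambda_w(A)<1$. For $0<\epsilon<\theta$, put
\[
\mu_{w,\epsilon}=(\theta-\epsilon)\,\delta_a+(1-\theta+\epsilon)\,\lambda_w,\qquad h(w)=\lim_{\epsilon\downarrow0}\pat(\mu_{w,\epsilon}).
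\]
The limit exists in $2^{\Theta\times\A_1}$ because each $\mu_{w,\epsilon}(A)$ is affine in $\epsilon$. Each coordinate of $h(w)$ depends on finitely many digits of $w$, so $h$ is continuous. Since $\theta<1$,
\begin{equation}\label{eq:detect}
\text{if $a\in A$, then}\quad(\theta,A)\in h(w)\iff\lambda_w(A)>0.
\end{equation}
Thus $h(w)$ determines the support of $\lambda_w$, and $h$ is injective.

Let $w\in Q$. As $A$ varies, only finitely many functions $\epsilon\mapsto\mu_{w,\epsilon}(A)$ occur. Each is one of $0$, $1$, $\theta-\epsilon$ and $1-\theta+\epsilon$, or else tends to a point outside $\overline\Theta$, by \eqref{eq:generic}. Since $\theta\notin\Lambda$, the pattern of $\mu_{w,\epsilon}$ is constant for small $\epsilon$. So $h(w)\in\kappa_1(T_1)$ by Lemma~\ref{lem:pattern}(c).

Let $w\notin Q$. Choose pairwise disjoint sets $A_0,A_1,\dots\in\A_1$ with $a\in A_0$, $A_0\cap C=\emptyset$, and $\lambda_w(A_k)>0$ for $k\ge1$. By \eqref{eq:detect}, a measure $\nu$ with pattern $h(w)$ would satisfy $\nu(A_k)\ge\theta-\nu(A_0)>0$ for all $k\ge1$. This is impossible, so $h(w)\notin\kappa_1(T_1)$.

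Since $Q$ is dense in $C$, the range of $h$ lies in the closure of $\kappa_1(T_1)$. The map $\kappa_1^{-1}\circ h$ is the required injection.
\end{proof}

\subsection{Classification}

We can now prove the main result. In part (b), $Q\subseteq2^{\N}$ is regarded as a state space over $\Phi=\N$.

\begin{theorem}\label{thm:main}
For $n\ge2$ agents and any $\Theta\subseteq[0,1]$, the following are equivalent.
\begin{itemize}
\item[(a)] Every state space over countably many propositions has a canonical type space for $\La^\Theta$.
\item[(b)] The countable state space $Q$ has a canonical type space for $\La^\Theta$.
\item[(c)] Either $\Theta\setminus\{0\}\subseteq\Lambda$, or $\Theta$ is countable and $1\in\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{pro:exist} shows that (c) implies (a), and (a) trivially implies (b). Suppose that (c) fails, and let $X=Q$. If $\Theta$ is uncountable, Proposition~\ref{pro:uncountable} refutes (b). If $\Theta$ is countable, note that $Z_0=C$ contains a copy of $Q$. By Lemma~\ref{lem:amplify} some $T_i$ is not Borel, and Lemma~\ref{lem:borel} refutes (b).
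\end{proof}

For finitely many thresholds we get an exact answer for each individual $G_\delta$ state space. This covers all state spaces over finitely many propositions, all countable named state spaces, and the space $2^{\N}$ of all valuations.

\begin{theorem}\label{thm:finite}
Let $n\ge2$, let $\Phi$ be countable, and let $X\subseteq2^\Phi$ be a Borel set with at least two points.
\begin{itemize}
\item[(a)] If $\Theta$ is countable and nowhere dense, $1\notin\Lambda$, and $\Theta\cap(0,1)\not\subseteq\Lambda$, then the set $X\times T$ of descriptions is not Borel, and there is no canonical type space over $X$.
\item[(b)] If $\Theta$ is finite and $X$ is $G_\delta$, then there is a canonical type space over $X$ if and only if $\Theta\subseteq\{0,1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Under the hypotheses of (a), condition \eqref{star} fails. By Lemmas~\ref{lem:copy} and~\ref{lem:amplify}, some $T_i$ is not Borel, and so neither is $X\times T$. Now apply Lemma~\ref{lem:borel}. If $\Theta$ is finite, then $\Lambda=\emptyset$, so (b) follows from (a) and Proposition~\ref{pro:certain}.
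\end{proof}

Finally, the theorem of \cite{BH} also allows uncountable named state spaces. For these the answer is different, which shows that the restriction to countably many propositions in Theorem~\ref{thm:main} cannot be dropped.

\begin{theorem}\label{thm:named}
An uncountable named state space $X$ has a canonical type space for $\La^\Theta$ if and only if $\Ts$ is dense in $[0,1]$ or $\Theta\subseteq\{0\}$.
\end{theorem}

\begin{proof}
Existence follows from Theorem~\ref{thm:terminal} in the first case and is trivial in the second. Suppose that neither case holds and that a canonical type space exists. For $\rho\in\Delta(X)$, let $\bar\rho$ be the marginal on $X$ of the belief of the canonical type $d_1(u_1[\rho])$. Then $\rho$ and $\bar\rho$ have the same pattern on the finite and cofinite sets. A measurable real function on $T_1$ depends on only countably many formulas. So, by Lemma~\ref{lem:first}, for each $x\in X$ there is a countable set $D_x\ni x$ of states such that $\bar\rho(\{x\})$ depends only on the pattern of $\rho$ on the algebra $\A_x$ generated by the singletons of $D_x$.

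Suppose first that $\Theta$ meets $(0,1)$, and choose $\eta\in\Ts\cap(0,\frac12]$. Since $\Ts$ is symmetric and not dense, there are $0<r_1<r_2<\frac12$ with $[r_1,r_2]\cap\Ts=\emptyset$. Choose integers $0<k<m$ with
\[
(1-r_2)\frac km<\eta<(1-r_1)\frac km .
\]
Fix a state $x$ and distinct $y_1,\dots,y_m\notin D_x$, and put $\rho_l=r_l\delta_x+\frac{1-r_l}{m}\sum_{j=1}^m\delta_{y_j}$ for $l=1,2$. A set in $\A_x$ contains all or none of the $y_j$, so $\rho_1$ and $\rho_2$ have the same pattern on $\A_x$. Hence $\bar\rho_1(\{x\})=\bar\rho_2(\{x\})$. Partition $X\setminus\{x\}$ into $m$ finite or cofinite cells, each containing one $y_j$. If $A$ is a union of $k$ cells, then $\rho_2(A)<\eta<\rho_1(A)$. Using the pattern at $(\eta,A)$ or at $(1-\eta,A^c)$, we get $\bar\rho_2(A)<\bar\rho_1(A)$. Averaging over all such $A$ gives $1-\bar\rho_2(\{x\})<1-\bar\rho_1(\{x\})$, a contradiction.

Otherwise $1\in\Theta\subseteq\{0,1\}$, and a pattern records only the null sets. Choose distinct states $x_\xi$ for $\xi<\omega_1$. For $0<\alpha<\omega_1$, let $\rho_\alpha$ be a discrete measure whose atoms are exactly the $x_\xi$ with $\xi<\alpha$. Fix $\xi$. For all large $\alpha$, these atoms include every $x_\zeta\in D_{x_\xi}$ and some point outside $D_{x_\xi}$. So the null sets of $\rho_\alpha$ in $\A_{x_\xi}$ are eventually constant, and $\bar\rho_\alpha(\{x_\xi\})$ is eventually a constant $c_\xi>0$. Among uncountably many positive numbers, some finite number of them have sum greater than $1$. For large $\alpha$ this contradicts $\bar\rho_\alpha(X)=1$.
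\end{proof}

\section{Conclusion}\label{sec:con}

With dense thresholds, a single type space is terminal, has the formulas generate its events, and satisfies each description once. For coarser languages these three properties come apart. With countably many propositions and thresholds, a type space satisfying each description once exists over every Borel state space. It can be taken canonical over all of them exactly when \eqref{star} holds, and terminal exactly when $\Ts$ is dense.

We have not settled two cases. For a fixed finite state space, our results decide the existence of a canonical type space for all finite and all uncountable $\Theta$, but not for every countably infinite $\Theta$ that violates \eqref{star}; an example is $\mathbb{Q}\cap[\frac13,\frac23]$. We also do not know whether Theorem~\ref{thm:weak} extends to all uncountable $\Theta$. The questions raised in \cite{BH} about knowledge operators are not addressed here.

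\end{document}
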